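\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmpl}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\one}{\mathbf{1}}

\title{Treatment Effect Estimation on Dense Networks\\ by Reduction to Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Machine learning estimators of treatment effects on networks are commonly justified by borrowing convergence rates from the theory for independent data and by separating training and evaluation folds in the network. The first step is an assumption, and the second leaves no training data when degrees are large. We show that neither is needed if spillovers act through neighborhood sums and averages. Out of $N$ units, a random sample of size $N/\mathrm{polylog}(N)$, including its exactly observed spillover features, is close in total variation to an independent sample with the same propensity score and the same conditional outcome distribution. Only the covariate distribution changes. This holds at all degrees above a power of $\log N$ on Erd\H{o}s--R\'enyi graphs, on block models, and on any regular network from which a fixed fraction of ties is deleted at random. The outcome model is unrestricted. Guarantees for arbitrary algorithms therefore carry over from independent data. In particular, augmented inverse probability weighting with a random training set matches its oracle version up to $o_P(N^{-1/2})$, with no upper bound on the degree.
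\end{abstract}

\section{Introduction}

Most guarantees for machine learning methods concern independent and identically distributed (i.i.d.) data. Units in a social network do not produce such data. A student's study time may respond to the motivation of her friends, and her grades may depend on how many of them study. \citet{ESEB} describe such spillover effects by features that summarize the covariates and treatments of other units. They estimate the expected average treatment effect (EATE) of \citet{SAH} by augmented inverse probability weighting (AIPW) with cross-fitting \citep{DML}. Their aim is inference from a single observational network, with any learning algorithm and with degrees that grow with the number $N$ of units.

Two obstacles to this aim remain. First, the convergence rates of the learners on network data are assumed, while the results usually quoted for them concern other sampling schemes. Second, every unit that depends on the evaluation fold is removed from the training set. With a fixed number of random folds and degrees much larger than $\log N$, every unit has a neighbor in that fold, and the training set is empty. Keeping the neighbors is not harmless either. Their features are exact functions of the covariates and treatments of evaluation units, and a learner can exploit this (Proposition~\ref{prop:limits}).

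We remove both obstacles for the most common features, namely counts, sums and averages over neighbors. We prove that a random sample of nearly linear size is statistically indistinguishable from an i.i.d.\ sample of the same causal model. Sampled units may have polynomially many neighbors inside the sample, and the outcome may be any function of the features.

The reason is that unsampled units mask the sampled ones. Their covariates add noise to the neighborhood sums. This noise is correlated across units, but it can be rewritten as two independent kinds of noise plus a remainder. The first kind blurs the covariate that each sampled unit passes to its neighbors. The second blurs the features that each sampled unit receives. Given the remainder, the blurred covariates and the treatments, the sampled units are independent, and they retain enough randomness for a random relabeling to make them nearly identically distributed.

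\subsection{Contribution and Comparison to Literature}

Semiparametric estimation from a single network was developed by \citet{vdL} and \citet{Ogburn} under restrictions on the complexity of the learners. \citet{ESEB} allow arbitrary learners and require the dependency graph to have maximal degree $o(N^{1/4})$. For neighborhood features on an Erd\H{o}s--R\'enyi graph, this means a network degree of $o(N^{1/8})$. \citet{CL} document the collapse of the training set and avoid cross-fitting for learners that are stable under resampling a neighborhood. \citet{YZL} develop neighborhood-excluded cross-fitting for randomized experiments. \citet{BLH} argue that random folds suffice, assuming a rate for the learner on the dependent data and mutual absolute continuity of the joint law of the folds and the product of its marginals. \citet{LW} analyze specific estimators in experiments on dense random graphs with smooth outcome functions.

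The closest result is due to \citet{Lunde}. On graphon networks, he shows that the \emph{outcomes} of $n$ units are within $O(n/N)$ of a fixed product law in total variation if the response function and the noise density are smooth. His bound is sharper than ours and allows feedback between outcomes. A regression algorithm, however, also sees covariates, treatments and features. The features carry no noise of their own, and the complete data set satisfies exact linear relations. This is the case treated here. Other related results are the finite de Finetti theorem of \citet{DF}, which in general spaces covers $o(\sqrt N)$ units, the approximate independence of typical marginals \citep{AL}, and the comparison of degree sequences with independent binomials \citep{MW}.

Our contribution has three parts. First, we reduce the network model to its i.i.d.\ counterpart, with no smoothness or noise condition on the outcome and with the causal mechanisms preserved exactly (Theorem~\ref{thm:main}). Second, for features that average covariates and treatment-signed covariates, the reduction holds conditionally on the network (Theorem~\ref{thm:fixed}). Third, we obtain oracle equivalence and Gaussian inference for AIPW at degrees up to order $N$, assuming only rates that the learners have on i.i.d.\ data (Theorem~\ref{thm:aipw}).

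Several tools are borrowed. The relabeling step for independent observations, Lemma~\ref{lem:sampling}, is a variant of bounds of \citet{Stam}, \citet{TP} and \citet{HNW}. We split distributions as in \citet{Nummelin} and extract fair coins as in \citet{McDonald}. That other people's data can serve as masking noise is the idea of noiseless privacy \citep{Bhaskar}, and moving Gaussian noise through a linear map is familiar from lattice cryptography \citep{KY}.

\textit{Outline of the Paper.} Section~\ref{sec:main} gives the model and the results. Section~\ref{sec:limits} shows two limits of the reduction. The main proofs are in the appendix.

\section{Framework and the Reduction to Independent Data}\label{sec:main}

\subsection{Model Formulation}

The units $i\in[N]=\{1,\dots,N\}$ are connected by an undirected network without loops. It has adjacency matrix $A$ and degrees $d_i$. The covariates $C_i$ are i.i.d.\ with law $P_C$ on a standard Borel space, and they are independent of $A$. They may be high-dimensional. The part of them that spills over is $M_i=M(C_i)\in\R^q$, where $q$ is fixed and $|M_i|\le1$. Treatments and outcomes are generated by
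\begin{equation}\label{eq:sem}
\begin{aligned}
Z_i&\leftarrow d_i^{-1}\textstyle\sum_jA_{ij}M_j,\\
W_i&\sim\Ber\big(h^0(C_i,Z_i)\big),\\
X_i&\leftarrow\textstyle\sum_jA_{ij}v_j,\qquad v_j=(W_j,\,1-W_j,\,M_j,\,s_jM_j),\quad s_j=2W_j-1,\\
Y_i&\sim P_Y(\,\cdot\mid C_i,X_i,W_i).
\end{aligned}
\end{equation}
The draws in each line are independent across units given the earlier lines, and $Z_i=0$ if $d_i=0$. We call $S_i=(C_i,X_i,W_i,Y_i)$ the \emph{row} of unit $i$.

The feature $X_i$ lies in $\X=\mathbb Z^2\times\R^{2q}$. It records, for each treatment arm, the number of neighbors and the sum of their $M_j$. It thus determines the degree, the fraction of treated neighbors and the corresponding averages. In particular $Z_i=z(X_i)$, where for $x=(x_1,x_2,x_3,x_4)\in\X$ we let $z(x)$ be the projection of $x_3/(x_1+x_2)$ onto the unit ball, or $0$ if $x_1+x_2\le0$. The kernel $P_Y$ is arbitrary and is defined for all $x\in\X$. All components of the model may vary with $N$, except for $q$ and the constant $\gamma\in(0,1/2)$ below.

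\begin{assumption}\label{as:net}
The ties $A_{ij}\sim\Ber(p_{ij})$, $i<j$, are independent. For some $d\ge(\log N)^{10}$ and all $i$,
\[
\bar d_i:=\sum_jp_{ij}\le d,\qquad \sum_jp_{ij}(1-p_{ij})\ge\gamma d.
\]
\end{assumption}

\begin{assumption}\label{as:cov}
The law of $M_i$ dominates $\gamma$ times the uniform law on some ball of radius $\gamma$. Moreover, $\gamma\le h^0\le1-\gamma$ and $|h^0(c,z)-h^0(c,z')|\le|z-z'|/\gamma$.
\end{assumption}

We write $m$ for the smallest number of intervals of length $\sqrt d$ that cover $\bar d_1,\dots,\bar d_N$.

\begin{exmpl}
Assumption~\ref{as:net} holds with $m=1$ for Erd\H{o}s--R\'enyi graphs with tie probability between $(\log N)^{10}/N$ and $1/2$. For block models with tie probabilities at most $1/2$ and expected degrees of order $d$, it holds with $m$ at most the number of blocks. It holds with $m=1$ for any $d$-regular graph, however clustered, after each tie is deleted independently with probability $0.01$. For large $N$, both assumptions hold in the Erd\H{o}s--R\'enyi simulation design of \citet{ESEB} with degree $3N^{1/15}$, whose propensity and outcome regressions are step functions.
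\end{exmpl}

\subsection{Treatment Effect and Identification}

Let $g_w^0(c,x)$ be the mean of $P_Y(\cdot\mid c,x,w)$. Setting $W_i$ does not change $X_i$. The average effect of the units' own treatments at their realized features, and the EATE, are therefore
\[
\bar\theta_N=\frac1N\sum_{i=1}^N(g_1^0-g_0^0)(C_i,X_i),\qquad \theta_N^0=\E[\bar\theta_N\mid A].
\]
For $\eta=(g_1,g_0,h)$, the AIPW score is $\varphi(S_i,\eta)=(g_1-g_0)(C_i,X_i)+\psi(S_i,\eta)$, where
\[
\psi(S_i,\eta)=\Big(\frac{W_i}{h(C_i,Z_i)}-\frac{1-W_i}{1-h(C_i,Z_i)}\Big)\big(Y_i-g_{W_i}(C_i,X_i)\big).
\]
At $\eta^0=(g_1^0,g_0^0,h^0)$, the term $\psi$ has mean zero given $(A,C,W)$. Hence the oracle estimator $N^{-1}\sum_i\varphi(S_i,\eta^0)$ is unbiased for $\theta_N^0$ given the network.

\subsection{An Independent Sample Inside the Network}

Let $dx$ denote the product of counting and Lebesgue measure on $\X$.

\begin{defn}
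A law $\nu$ of $(C,X)$ is \emph{admissible} if it has a density with respect to $P_C\otimes dx$ that depends on $c$ only through $M(c)$. We write $Q_\nu$ for the law of the row generated by
\[
(C,X)\sim\nu,\qquad W\sim\Ber\big(h^0(C,z(X))\big),\qquad Y\sim P_Y(\,\cdot\mid C,X,W).
\]
\end{defn}

Thus $Q_\nu^{\otimes n}$ is an ordinary observational study without interference in which the features are additional covariates. Its propensity score and outcome model are those of \eqref{eq:sem}. Below, $\KL$ is the Kullback--Leibler divergence and $\mathcal L$ denotes a law.

\begin{theorem}[Reduction to independent data]\label{thm:main}
Suppose that Assumptions~\ref{as:net} and~\ref{as:cov} hold. Let $n_0=\lfloor N/(4\log^4N)\rfloor$, and draw $\iota_1,\dots,\iota_{n_0}$ from $[N]$ uniformly without replacement, independently of the data. On an extension of the probability space, there are a random admissible law $\nu$ and rows $S_1',\dots,S_{n_0}'$ such that
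\[
\Prob\big(S_t'=S_{\iota_t}\text{ for all }t\le n_0\big)\ge1-K/N
\]
and, for all $n\le n_0$,
\begin{equation}\label{eq:main}
\E\,\KL\big(\mathcal L(S_1',\dots,S_n'\mid\nu)\,\big\|\,Q_\nu^{\otimes n}\big)\le K\,m\,(\log N)^{5q+7}\,\frac nN .
\end{equation}
The constant $K$ depends only on $q$ and $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:transfer}
Suppose in addition that $m(\log N)^{5q+7}n/N\to0$, and let $S_1^*,\dots,S_n^*$ be i.i.d.\ from $Q_\nu$ given $\nu$. Then the total variation distance between the laws of
\[
(\nu,S_{\iota_1},\dots,S_{\iota_n})\qquad\text{and}\qquad(\nu,S_1^*,\dots,S_n^*)
\]
tends to zero. If the outcomes lie in $[-1,1]$, then also $\int(g_1^0-g_0^0)\,d\nu=\bar\theta_N+o_P(n^{-1/2})$.
\end{corollary}

Consequently, every rate in probability and every limit law that holds for i.i.d.\ data, uniformly over admissible covariate distributions, holds for the network sample. This applies to regression algorithms as well as to complete treatment effect estimators, and the estimand of the i.i.d.\ study agrees with $\bar\theta_N$ to the relevant order. For bounded $m$, the only cost is a logarithmic factor in the sample size.

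Theorem~\ref{thm:main} averages over the network. This averaging and the factor $m$ are needed only for the integer-valued features.

\begin{theorem}[Fixed networks]\label{thm:fixed}
In model \eqref{eq:sem} and in the rows, replace $X_i$ by the averages $d_i^{-1}\sum_jA_{ij}(M_j,s_jM_j)\in\R^{2q}$, and let $z(\cdot)$ project the first block onto the unit ball. Under Assumption~\ref{as:net}, there is a set of networks of probability at least $1-K/N$ with the following property. Given any network in this set, for all $P_C$, $h^0$ and $P_Y$ that satisfy Assumption~\ref{as:cov}, Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer} hold with $m$ replaced by $1$.
\end{theorem}

\subsection{Estimation Procedure and Asymptotics}

Draw a training set $\mathcal T$ of $n$ units uniformly at random. Apply any learning algorithm to their rows, in random order and without unit labels, to obtain $\hat\eta=(\hat g_1,\hat g_0,\hat h)$. Then use all other units, including the neighbors of $\mathcal T$, to compute
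\begin{equation}\label{eq:est}
\hat\theta=\frac1{N-n}\sum_{i\notin\mathcal T}\varphi(S_i,\hat\eta),\qquad
\hat\sigma^2=\frac1{N-n}\sum_{i\notin\mathcal T}\psi(S_i,\hat\eta)^2 .
\end{equation}
Our condition on the algorithm concerns independent data only.

\begin{assumption}\label{as:ml}
The outcomes and $\hat g_0,\hat g_1$ take values in $[-1,1]$, and $\hat h$ takes values in $[\gamma,1-\gamma]$. There are $\alpha_g,\alpha_h>0$ with $\alpha_g+\alpha_h>1/2$ such that, when the algorithm is trained on $n$ i.i.d.\ rows from $Q_\nu$,
\[
\E\|\hat g_w-g_w^0\|_{L^2(\nu)}=O(n^{-\alpha_g})\quad(w=0,1),\qquad \E\|\hat h-h^0\|_{L^2(\nu)}=O(n^{-\alpha_h}),
\]
uniformly in $N$ and in admissible $\nu$.
\end{assumption}

Rates that do not depend on the covariate distribution are standard; see \citet{GKKW} for least squares and \citet{SH} for neural networks. The algorithm may first reduce $X_i$ to any function of it, such as the fraction of treated neighbors.

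\begin{theorem}[Asymptotics of $\hat\theta$]\label{thm:aipw}
Suppose that Assumptions~\ref{as:net}--\ref{as:ml} hold, that $n=N^{1-o(1)}$, and that $n\le N/(m(\log N)^{5q+16})$.
\begin{enumerate}
\item[(a)] We have $\hat\theta=N^{-1}\sum_{i=1}^N\varphi(S_i,\eta^0)+o_P(N^{-1/2})$.
\item[(b)] If the variance of $P_Y(\cdot\mid c,x,w)$ is always at least $\gamma$, then $\sqrt N(\hat\theta-\bar\theta_N)/\hat\sigma\stackrel{d}{\to}\mathcal N(0,1)$.
\item[(c)] If $(g_1^0-g_0^0)(c,X_i)$ is a Lipschitz function of $X_i/d_i$, uniformly in $c$ and $N$, then $\hat\theta-\theta_N^0=O_P(N^{-1/2})$.
\end{enumerate}
In the setting of Theorem~\ref{thm:fixed}, the same holds conditionally on the network, with $m$ replaced by $1$ and the Lipschitz condition imposed on the averages.
\end{theorem}

No condition links the degree to the accuracy of the learner, and no stability or complexity bound is imposed. By (a), $\hat\theta-\theta_N^0$ has the same Gaussian limit at the $\sqrt N$-scale as the oracle whenever the oracle has one, for instance under the degree and variance conditions of \citet{ESEB}. The interval from (b) is for $\bar\theta_N$. An interval for $\theta_N^0$ must also account for the variance of $\bar\theta_N$, which we do not estimate.

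\section{Limits of the Reduction}\label{sec:limits}

Both the unsampled units and the averaging in the features are essential.

\begin{proposition}\label{prop:limits}
(a) If $M_i$ has a Lebesgue density and $n>N/2$, the law of $n$ sampled rows is singular with respect to every mixture of laws $Q_\nu^{\otimes n}$ with admissible $\nu$.

(b) There is a model with a one-dimensional feature that depends on a single neighbor, on a network satisfying Assumption~\ref{as:net}, and a learner with the following properties. Its $L^2(\nu)$ error is zero whenever $C$ is atomless under $\nu$. The effects $\bar\theta_N$ and $\theta_N^0$ are zero. Nevertheless, $\hat\theta=-(2+o_P(1))\,n/N$ if $n=o(N)$.
\end{proposition}

\begin{proof}
(a) Given the network and the labels, the $2nq$ numbers $(M_i,\sum_jA_{ij}M_j)$ of the sampled units are linear functions of $Nq<2nq$ numbers. They therefore lie in a fixed finite union of proper subspaces. This union is a null set under every $Q_\nu^{\otimes n}$ with admissible $\nu$.

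(b) Pair the units, write $i'$ for the partner of $i$, and set $p_{ii'}=1$. Choose the other $p_{ij}$ so that Assumption~\ref{as:net} holds. Let $C_i$ be uniform on $[1/2,1]$, and let $h^0=1/2$, $X_i=s_{i'}C_{i'}$ and $Y_i=0$. The learner returns $\hat h=1/2$ and
\[
\hat g_0(c,x)=\hat g_1(c,x)=\sum_{j\in\mathcal T}\mathrm{sign}(X_j)\one\{c=|X_j|\}.
\]
This function vanishes for all but finitely many $c$. Almost surely, the score of an evaluation unit equals $-2$ if its partner is in $\mathcal T$, and $0$ otherwise. There are $n(1+o_P(1))$ units of the first kind.
\end{proof}

\section{Conclusion}

When spillovers act through neighborhood sums, a network of large degree contains an approximately i.i.d.\ sample of nearly its own size, even if its dependency graph is complete. Learning algorithms can then be used with the guarantees they already have, and folds need not be separated in the network.

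The results are asymptotic. The logarithmic powers have not been optimized and are too large to guide the choice of $n$ in practice. The proofs require degrees of comparable order, features of direct neighbors, and spillover covariates with a continuous component. It remains open whether the logarithms can be removed and whether the reduction extends to hubs and to features of more distant neighbors.

\appendix

\section{Notation and Cited Inequalities}

Put $L=\log N$ and $\pi=L^{-4}$. The letter $K$ denotes constants that depend only on $q$ and $\gamma$ and may change between occurrences. The same convention applies to $\asymp$. We take $N$ large, which is no restriction because Theorem~\ref{thm:main} is trivial for $N\le K$. Assumption~\ref{as:net} implies $\gamma d\le\bar d_i\le N$. We write $A_{VJ}$ for the submatrix with rows in $V$ and columns in $J$.

We use the matrix Chernoff and Bernstein inequalities \citep[Theorems 1.1 and 1.4]{Tropp}. Let $T=\sum_jT_j$ be a sum of independent symmetric matrices of dimension at most $N$ with $\|T_j\|\le R$. If all $T_j\succeq0$, then
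\begin{align}
\Prob\big(\lambda_{\min}(T)\le\tfrac12\lambda_{\min}(\E T)\big)&\le N\exp\big(-\lambda_{\min}(\E T)/(8R)\big),\label{eq:low}\\
\Prob(\|T\|\ge t)&\le N2^{-t/R}\qquad\text{for }t\ge2e\|\E T\|.\label{eq:up}
\end{align}
If instead all $\E T_j=0$, then
\begin{equation}\label{eq:bern}
\Prob(\|T\|\ge t)\le2N\exp\big(-t^2/(2\|\E T^2\|+2Rt/3)\big).
\end{equation}
We also use Pinsker's inequality and the following consequence of data processing:
\begin{equation}\label{eq:entropy}
P(F)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(F))}\qquad\text{for every event }F.
\end{equation}

\section{Supplementary Lemmata}

Let $z_0=\E M_1$ and $\bar h(c)=h^0(c,z_0)$. Let $\bar v(c)$ be the mean of $v_1$ if $C_1=c$ and $W_1\sim\Ber(\bar h(c))$, and put $\bar v=\E\bar v(C_1)$.

\begin{lemma}[Typical features]\label{lem:typical}
With probability at least $1-N^{-4}$, we have $|d_i-\bar d_i|\le K\sqrt{dL}$ for all $i$, so that all degrees lie in $[\gamma d/2,2d]$. Given any network with degrees in this interval, with probability at least $1-N^{-4}$,
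\[
|Z_i-z_0|\le K_0\sqrt{L/d}\quad\text{and}\quad|X_i-d_i\bar v|\le K\sqrt{dL}\qquad\text{for all }i,
\]
where $K_0$ is a constant.
\end{lemma}

\begin{proof}
The first claim follows from Bernstein's inequality and the second from Hoeffding's. Given $(A,C)$, the $v_j$ are independent and bounded. On the event in the second claim, their conditional means are within $K\sqrt{L/d}$ of $\bar v(C_j)$, because $h^0$ is Lipschitz in $z$. Apply Hoeffding's inequality to $\sum_jA_{ij}v_j$ given $(A,C)$, and then to $\sum_jA_{ij}\bar v(C_j)$ given $A$.
\end{proof}

The next lemma says that noise entering through the units in $J$ covers all directions in which the units in $V$ influence each other.

\begin{lemma}[Masking]\label{lem:mask}
Let $\varepsilon>0$ depend only on $q$ and $\gamma$. Independently of each other and of $A$, put each unit into a set $V$ with probability at most $2\pi$, or into a disjoint set $J$ with probability at least $\varepsilon$, or into neither. With probability at least $1-N^{-4}$, every unit in $V$ has at most $8\pi d$ neighbors in $V$, and
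\begin{equation}\label{eq:mask}
A_{VJ}A_{VJ}^\top\succeq\frac1{KL}\big(d\,\Id+A_{VV}A_{VV}^\top\big).
\end{equation}
\end{lemma}

\begin{proof}
Each event below fails with probability at most $N^{-5}$. Since $\pi d\ge L^6$, the scalar Chernoff bound gives $\sum_{i\in V}p_{ij}\le4\pi d$ for all $j$. Given such a $V$, a fixed unit has more than $8\pi d$ neighbors in $V$ with probability at most $e^{-\pi d}$. This proves the first claim.

Let $\bar A=\E A$. Let $\Pi$ project onto the eigenvectors of $\bar A$ whose squared eigenvalue is at least $K_1dL$, for a large constant $K_1$. Then $\Pi_{jj}\le(\bar A^2)_{jj}/(K_1dL)\le1/(K_1L)$. By \eqref{eq:up}, $\|\sum_{j\in V}\Pi e_je_j^\top\Pi\|\le1/2$, where the $e_j$ are the unit vectors. Hence $|y_V|\le|y_{V^c}|$ for all $y$ in the range of $\Pi$. Let $x$ be supported on $V$. We apply this to $y=\Pi\bar Ax$ and use $|\bar Ax-y|\le\sqrt{K_1dL}\,|x|$ to obtain
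\[
|(\bar Ax)_V|\le|(\bar Ax)_{V^c}|+2\sqrt{K_1dL}\,|x|.
\]
By \eqref{eq:bern}, $\|A-\bar A\|\le K\sqrt{dL}$. Therefore
\begin{equation}\label{eq:inside}
|A_{VV}x|^2\le2|(\bar Ax)_{V^c}|^2+KdL|x|^2.
\end{equation}

Now condition on $V$. The matrices $T_j=\one\{j\in J\}A_{Vj}A_{Vj}^\top$, $j\notin V$, are independent. Their total mean $\Sigma$ satisfies
\begin{equation}\label{eq:outside}
x^\top\Sigma x\ge\varepsilon\Big(|(\bar Ax)_{V^c}|^2+\sum_{i\in V}x_i^2\sum_{j\notin V}p_{ij}(1-p_{ij})\Big)\ge\varepsilon\Big(|(\bar Ax)_{V^c}|^2+\frac{\gamma d}2|x|^2\Big).
\end{equation}
Replace $T_j$ by zero if $j$ has more than $8\pi d$ neighbors in $V$. This decreases the sum and changes its mean by at most $N^2e^{-\pi d}$ in norm. The truncated matrices $\Sigma^{-1/2}T_j\Sigma^{-1/2}$ have norm at most $K\pi$ and total mean at least $\Id/2$. By \eqref{eq:low}, $A_{VJ}A_{VJ}^\top\succeq\Sigma/4$. Together with \eqref{eq:inside} and \eqref{eq:outside}, this gives \eqref{eq:mask}.
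\end{proof}

\begin{lemma}[Sampling independent rows]\label{lem:sampling}
Consider $\ell$ independent variables with densities $f_1,\dots,f_\ell$ with respect to a measure $\Lambda$, and let $\bar f$ be their average. Let $r$ be a probability density that is positive wherever $\bar f$ is, and put $\|f\|_r^2=\int f^2/r\,d\Lambda$. The law $P_n$ of $n\le\ell/2$ of the variables, drawn uniformly without replacement, satisfies
\[
\KL(P_n\|r^{\otimes n})\le n\|\bar f-r\|_r^2+\frac{2n}{\ell^2}\sum_i\|f_i\|_r^2 .
\]
\end{lemma}

\begin{proof}
Given the first $t$ labels and their variables, the next variable has density $f_D=|D|^{-1}\sum_{i\in D}f_i$, where $D$ is the set of remaining labels. By the chain rule, convexity and $\KL\le\chi^2$, this draw contributes at most $\E\|f_D-r\|_r^2$. The set $D$ is uniform among sets of size $\ell-t\ge\ell/2$. The variance formula for sampling without replacement gives
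\[
\E\|f_D-r\|_r^2\le\|\bar f-r\|_r^2+\frac1{(\ell-t)\ell}\sum_i\|f_i\|_r^2 .
\]
Sum over $t=0,\dots,n-1$.
\end{proof}

\begin{lemma}[Regularity of the noise]\label{lem:noise}
Let $k$ be even with $L^2\le k\le N$. Fix $2k$ vectors $v_j$ of the form in \eqref{eq:sem} with $|M_j|\le1$, exactly $k$ of which have $W_j=1$. Let the $\beta_j$ be independent fair coins, and let $\xi$ be an independent standard Gaussian vector in $\R^{2q}$. Let $\kappa$ be the density on $\X$ of
\[
\sum_j(\beta_j-\tfrac12)v_j+(0,0,\sqrt k\,\xi).
\]
There are a number $\kappa_*\le Kk^{-q-1}$, not depending on the $v_j$, and a function $\tilde\kappa$ such that
\[
\kappa\le\kappa_*,\qquad 0\le\tilde\kappa-\kappa\le7\kappa_*/N,\qquad \kappa_*/N^3\le\tilde\kappa\le8\kappa_*,
\]
and $\log\tilde\kappa$ is Lipschitz on $\X$ with constant $K\sqrt{L/k}$.
\end{lemma}

\begin{proof}
Let $b(a)=\Prob(\mathrm{Bin}(k,1/2)=k/2+a)$, and let $\phi$ be the density of $\sqrt k\xi$. Let $\Delta$ consist of the last $2q$ coordinates of $\sum_j(\beta_j-\frac12)v_j$. Then
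\[
\kappa(a_1,a_2,t)=b(a_1)\,b(a_2)\,\E[\phi(t-\Delta)\mid a_1,a_2],
\]
where we condition on the centered numbers of heads in the two arms. Put $\kappa_*=b(0)^2\phi(0)$. Define $\tilde\kappa$ by the same formula with $\tilde b=b+b(0)/N$ and $\tilde\phi=\phi+\phi(0)/N$, clipping $a_1,a_2$ to $[-k/2,k/2]$ in the conditioning. The three displayed bounds follow.

We have $|\nabla\log\tilde\phi(t)|\le k^{-1}|t|\min(1,Ne^{-|t|^2/(2k)})\le K\sqrt{L/k}$. For $|a|\le3\sqrt{kL}$, the ratio $b(a+1)/b(a)=(k/2-a)/(k/2+a+1)$ is $1+O(\sqrt{L/k})$. For all other $a$, Hoeffding's inequality bounds $b(a)$ and $b(a+1)$ by $b(0)/N^2$. Hence a unit step changes $\log\tilde b$ by at most $K\sqrt{L/k}$.

Finally, given $a_1,a_2$, the sets of heads are uniform subsets. If one count increases by one, they can be coupled by adding one head, which moves $\Delta$ by at most $\sqrt2$. The logarithm of $\E[\tilde\phi(t-\Delta)\mid a_1,a_2]$ is thus $K\sqrt{L/k}$-Lipschitz in all arguments.
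\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The outcomes are drawn independently from the same kernel in the network model and under $Q_\nu^{\otimes n}$. By data processing, it suffices to treat the rows $(C_i,X_i,W_i)$.

\paragraph{Step 1: Roles of the units.}
Put each unit into a set $I$ independently with probability $\pi$. Draw the labels $\iota_t$ from $I$ if $|I|\ge n_0$, and from $[N]$ otherwise. By symmetry, they form a uniform sample. We now change the model twice for the units outside $I$.

First, replace their propensity $h^0(c,z)$ by $\bar h(c)$ whenever $|z-z_0|>K_0\sqrt{L/d}$, and call the result $\tilde h$. By Lemma~\ref{lem:typical}, this changes the law of the data by at most $2N^{-4}$ in total variation. As $d\ge L^{10}$, we have $|\tilde h-\bar h|\le K\sqrt{L/d}\le\gamma\pi$. Hence
\[
\tilde h=(1-\pi)\bar h+\pi h^*,\qquad h^*=\bar h+(\tilde h-\bar h)/\pi\in[0,1].
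\]
We may therefore put each unit outside $I$ independently into a set $B$ with probability $\pi$. Units in $B$ use the propensity $h^*$, and the others use $\bar h$. Call the units in $V=I\cup B$ \emph{active}. The pair $(M_j,W_j)$ of an inactive unit is drawn without reference to the network or to other units, and the unit affects active rows only through this pair and its ties.

Let $\Theta$ be uniform on the ball of radius $\gamma/2$ that is concentric with the ball in Assumption~\ref{as:cov}. Let $G$ be an independent standard Gaussian vector in $\R^q$, and choose $\sigma\asymp L^{-1/2}$ with $\Prob(|\sigma G|>\gamma/2)\le N^{-4}$. Given $|\sigma G|\le\gamma/2$, the law of $\Theta+\sigma G$ is at most $2^q$ times the uniform law on the larger ball. For an inactive unit, $\Prob(M_j\in\cdot\,,W_j=w)$ is at least $\gamma^2$ times that uniform law. So, for each $w\in\{0,1\}$, we may put an inactive unit into a set $J_w$ with probability $\gamma^22^{-q-1}$, and then let $W_j=w$ and $M_j=\Theta_j+\sigma G_j$ with $G_j$ conditioned as above. The other inactive units are drawn from the remaining part of the law. They form the sets $R_0$ and $R_1$ according to their treatment.

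Our second change is to drop the conditioning on the $G_j$. It costs at most $N^{-3}$ in total variation. We work in the changed model from now on. The roles $I,B,J_0,J_1,R_0,R_1$ are i.i.d.\ across units and independent of $A$. A unit is active with probability at most $2\pi$, and each of the last four roles has probability at least $\varepsilon=\gamma^22^{-q-2}$.

\paragraph{Step 2: Rewriting the noise.}
Assume the conclusion of Lemma~\ref{lem:mask} for $J_0$ and for $J_1$. This event depends only on the roles and on $A_{VV},A_{VJ_0},A_{VJ_1}$. By \eqref{eq:mask}, there is a deterministic $\tau\asymp1/L$ such that $k=\tau^2d$ is an even integer and
\[
\sigma^2A_{VJ_w}A_{VJ_w}^\top\succeq\tfrac12\tau^2A_{VV}A_{VV}^\top+\tfrac12k\,\Id,\qquad w=0,1.
\]
The $G_j$ enter the active rows only through the two independent Gaussian matrices $\sigma A_{VJ_w}G_{J_w}\in\R^{V\times q}$. Given the roles and the network, we can generate these as
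\begin{equation}\label{eq:rewrite}
\sigma A_{VJ_w}G_{J_w}=\frac\tau{\sqrt2}A_{VV}\zeta^w+\sqrt{\frac k2}\,\xi^w+\Gamma^w .
\end{equation}
Here $\zeta^w,\xi^w,\Gamma^w$ are independent, the first two have standard Gaussian entries, and $\Gamma^w$ is Gaussian with the remaining covariance. For $j\in V$, define
\[
U_j=M_j+\tau\frac{\zeta_j^1+\zeta_j^0}{\sqrt2},\qquad
U_j'=M_j+\tau s_j\frac{\zeta_j^1-\zeta_j^0}{\sqrt2},\qquad
\xi_j=\Big(\frac{\xi_j^1+\xi_j^0}{\sqrt2},\frac{\xi_j^1-\xi_j^0}{\sqrt2}\Big).
\]
Adding and subtracting the two equations \eqref{eq:rewrite} gives, for $i\in V$,
\begin{equation}\label{eq:features}
X_i=\sum_{j\in V}A_{ij}(W_j,1-W_j,U_j,s_jU_j')+\sum_{j\in R_0\cup R_1}A_{ij}v_j+o_i+(0,0,\sqrt k\,\xi_i),
\end{equation}
where $o_i$ is a function of $A_{VJ_0}$, $A_{VJ_1}$, the $\Theta_j$, $\Gamma^0$ and $\Gamma^1$.

The difference $\zeta^1-\zeta^0$ enters only the last block of the features, on which no treatment depends. It is thus independent of the treatments and of all other variables just introduced, and multiplying its rows by the signs $s_j$ preserves this and its law. Hence we may regard $U_j$ and $U_j'$ as two copies of $M_j$ with independent $\mathcal N(0,\tau^2\Id)$ errors, drawn before any active unit is treated. By \eqref{eq:features}, the covariate $M_j$ of an active unit enters the features of active units only through these two copies.

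\paragraph{Step 3: Conditional independence.}
Generate each tie between $i\in I$ and $j\in R_0\cup R_1$ as follows. With probability $2\min(p_{ij},1-p_{ij})$, it is decided by a fair coin. Otherwise it equals $\one\{p_{ij}>1/2\}$. For given $i\in I$ and $w$, the number of coin ties into $R_w$ is a sum of independent indicators with mean at least $2\varepsilon\gamma d$. With probability at least $1-N^{-4}$, all these numbers are at least $k$. Let $\beta_i$ collect the first $k$ coins of unit $i$ into each of $R_0$ and $R_1$. These coins affect no other active row.

Let $\HH$ be the $\sigma$-field generated by
\begin{itemize}
\item the roles, the positions of the coin ties, and all ties except those in the $\beta_i$;
\item the $\Theta_j$, $\Gamma^0$, $\Gamma^1$, and the $M_j$ for $j\in R_0\cup R_1$;
\item $(U_j,U_j')$ for $j\in V$, and $(C_j,\xi_j,W_j)$ for $j\in B$.
\end{itemize}
For $j\in B$, equation \eqref{eq:features} shows that $Z_j$ is determined by the listed variables other than the treatments of $B$. These treatments therefore carry no further information about $(C_i,\beta_i,\xi_i)_{i\in I}$. For $i\in I$, it shows that $Z_i$ is determined by $\HH$, $\beta_i$ and $\xi_i$. Consequently, \emph{the vectors $(C_i,\beta_i,\xi_i,W_i)$, $i\in I$, are independent given $\HH$}. Within each vector, $C_i$, $\beta_i$ and $\xi_i$ are independent, and the last two keep their original laws. The density of $C_i$ with respect to $P_C$ is $a_i(c)=a(c\mid(U_i+U_i')/2)$, where
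\[
a(c\mid y)\propto\exp\big(-|M(c)-y|^2/\tau^2\big).
\]

Let $\mathcal E\in\HH$ be the event that the conclusion of Lemma~\ref{lem:mask} holds for $J_0$ and $J_1$, that there are enough coins, that $|I|\ge\pi N/2$, and that $|U_j|,|U_j'|\le2$ for all $j\in V$. Then $\Prob(\mathcal E^c)\le KN^{-4}$. We argue on $\mathcal E$ from now on.

If $|y|,|y'|\le2$ and $|y-y'|\le\tau^2$, the exponents in $a(\cdot\mid y)$ and $a(\cdot\mid y')$ differ by at most $6$. Hence $a(\cdot\mid y)\le e^{12}a(\cdot\mid y')$. Summing over a $\tau^2$-net gives a deterministic function $\bar a$ with
\begin{equation}\label{eq:envelope}
a_i\le\bar a\quad\text{for all }i\in I,\qquad\int\bar a\,dP_C\le K\tau^{-2q}\le KL^{2q}.
\end{equation}

\paragraph{Step 4: The law $\nu$.}
Write $W=(W_i)_{i\in I}$. By \eqref{eq:features}, for $i\in I$,
\[
X_i=\mu_i(W)+E_i,\qquad \mu_i(W)=x_i+\sum_{j\in I}A_{ij}W_j\,(1,-1,0,2U_j').
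\]
Here $x_i\in\X$ is $\HH$-measurable, and $E_i$ is the noise of Lemma~\ref{lem:noise} built from $\beta_i$ and $\xi_i$. Denote its density by $\kappa_i$. Note that $\mu_i$ does not depend on $W_i$. Put
\[
r_i(c,x)=a_i(c)\,\kappa_i\big(x-\mu_i(W)\big),\qquad r=\frac1{|I|}\sum_{i\in I}r_i,
\]
and let $\nu$ have density $r$ with respect to $P_C\otimes dx$. This law is admissible.

Let $\Lambda$ be the measure on triples $(c,x,w)$ that combines $P_C\otimes dx$ with the kernel $\Ber(h^0(c,z(x)))$. Then $Q_\nu$ has $\Lambda$-density $r$. Given $(\HH,W_{-i})$, row $i$ has $\Lambda$-density $r_i$. Given $(\HH,W)$, the rows are independent, with $\Lambda$-densities
\[
f_i=(1+e_i)\,r_i,\qquad e_i(w)=\frac{\one\{W_i=w\}}{\Prob(W_i=w\mid\HH)}-1 .
\]
Given $\HH$, the $e_i(w)$ are independent, centered and bounded by $1/\gamma$. Lemma~\ref{lem:sampling} yields
\begin{equation}\label{eq:psi}
\KL\big(\mathcal L(S_{\iota_1},\dots,S_{\iota_n}\mid\HH,W)\,\big\|\,Q_\nu^{\otimes n}\big)\le\frac{Kn}{\pi N}\int\Psi\,d\Lambda,\qquad
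\Psi=\frac{(\sum_ie_ir_i)^2+\sum_ir_i^2}{\sum_ir_i},
\end{equation}
with $0/0=0$.

\paragraph{Step 5: A pointwise bound for $\Psi$.}
Let $\mathcal W$ be the event that $|\mu_i-\E[\mu_i\mid\HH]|\le K\sqrt{\pi dL}$ for all $i\in I$. Each $\mu_i$ involves at most $8\pi d$ treatments. Hoeffding's inequality thus gives $\Prob(\mathcal W^c\mid\HH)\le N^{-3}$ for a suitable $K$. Fix $(c,x,w)$ and put $u=\kappa_*\bar a(c)$. We claim that
\begin{equation}\label{eq:pointwise}
\E[\Psi\,\one_{\mathcal W}\mid\HH]\le Ku .
\end{equation}

Define $\tilde r_i$ like $r_i$, with the function $\tilde\kappa_i$ of Lemma~\ref{lem:noise} in place of $\kappa_i$. Then $r_i\le u$, $r_i\le\tilde r_i\le8u$ and $\sum_i(\tilde r_i-r_i)\le7u$. If $\sum_ir_i\le u$, then $\Psi\le Ku$. Otherwise $\sum_i\tilde r_i\le8\sum_ir_i$. In both cases,
\begin{equation}\label{eq:regularized}
\Psi\le Ku+K\frac{(\sum_ie_i\tilde r_i)^2}{\sum_i\tilde r_i}.
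\end{equation}

Consider the denominator. As $W$ varies over $\mathcal W$, the value of $\log\tilde r_i$ varies by at most $K\sqrt{L/k}\sqrt{\pi dL}=K\sqrt\pi L/\tau\le K$. Over all $W$, the ratio of two values of $\tilde r_i$ is at most $8N^3$. Hence
\begin{equation}\label{eq:denominator}
\E[\tilde r_i\mid\HH]\le K\tilde r_i\qquad\text{on }\mathcal W.
\end{equation}

Consider the numerator. Let $\tilde r_i^{(j)}$ be $\tilde r_i$ with $W_j$ set to zero. For $i\ne j$,
\[
\E[e_ie_j\tilde r_i\tilde r_j\mid\HH]=\E\big[e_ie_j(\tilde r_i-\tilde r_i^{(j)})(\tilde r_j-\tilde r_j^{(i)})\,\big|\,\HH\big].
\]
Indeed, in each of the three added terms, either $W_i$ or $W_j$ occurs only in its centered factor $e_i$ or $e_j$. By Lemma~\ref{lem:noise}, $|\tilde r_i-\tilde r_i^{(j)}|\le KA_{ij}\sqrt{L/k}\,\tilde r_i$. Moreover, $\sum_{i,j\in I}A_{ij}\tilde r_i\tilde r_j\le8\pi d\sum_i\tilde r_i^2$ and $\pi dL/k\le K$. Therefore
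\[
\E\Big[\Big(\sum_ie_i\tilde r_i\Big)^2\,\Big|\,\HH\Big]\le K\sum_i\E[\tilde r_i^2\mid\HH]\le Ku\sum_i\E[\tilde r_i\mid\HH].
\]
Together with \eqref{eq:regularized} and \eqref{eq:denominator}, this proves \eqref{eq:pointwise}.

\paragraph{Step 6: Integration.}
By Lemma~\ref{lem:typical} and Step~1, there is a deterministic union $\X_0$ of $m$ balls of radius $K\sqrt{dL}$ that contains all $X_i$, $i\in I$, with probability at least $1-KN^{-3}$. We integrate \eqref{eq:pointwise} and use \eqref{eq:envelope}:
\[
\E\Big[\one_{\mathcal E\cap\mathcal W}\int_{x\in\X_0}\Psi\,d\Lambda\Big]\le KL^{2q}\,m\,(dL/k)^{q+1}\le KmL^{5q+3}.
\]
Outside $\X_0$, we use $\Psi\le K\sum_ir_i$. The integral of $r_i$ over this region is $\Prob(X_i\notin\X_0\mid\HH,W_{-i})$, so the expected contribution is at most $K$.

Condition the changed model on $\mathcal E\cap\mathcal W$, which is determined by $(\HH,W)$, and call the sampled rows $S_1',\dots,S_{n_0}'$. The law $\nu$ is also determined by $(\HH,W)$. By \eqref{eq:psi}, convexity of $\KL$ and $\pi=L^{-4}$, we obtain \eqref{eq:main}. The law of $(S_1',\dots,S_{n_0}')$ is within $K/N$ of the law of the original sample in total variation. A maximal coupling of the two samples, extended by the conditional law of $\nu$ given the $S_t'$, completes the proof. \qed

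\section{Proofs of Corollary~\ref{cor:transfer} and Theorem~\ref{thm:fixed}}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
The first claim follows from Theorem~\ref{thm:main} and Pinsker's inequality. For the second, choose $n'\le n_0$ with $n=o(n')$ and $mL^{5q+7}n'/N\to0$. Consider the average of $(g_1^0-g_0^0)(C_i,X_i)$ over the first $n'$ sampled units. By the first claim and Chebyshev's inequality, it is within $O_P(n'^{-1/2})$ of $\int(g_1^0-g_0^0)\,d\nu$. Given the data, it is the mean of a simple random sample, so it is also within $O_P(n'^{-1/2})$ of $\bar\theta_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The law of $(V,J_0,J_1)$ in Step~1 depends only on $N$, $q$ and $\gamma$. Take the set of networks whose degrees lie in $[\gamma d/2,2d]$ and for which the conclusion of Lemma~\ref{lem:mask} fails for $J_0$ or $J_1$ with conditional probability at most $N^{-2}$. By Lemmata~\ref{lem:typical} and~\ref{lem:mask} and Markov's inequality, this set has probability at least $1-K/N$.

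Fix a network in this set and repeat the proof of Theorem~\ref{thm:main} without coins, so that all ties are $\HH$-measurable. Now $\Prob(\mathcal E^c)\le KN^{-2}$, which suffices. Multiply the recorded averages by $d$. They then equal $d/d_i$ times the last two blocks of \eqref{eq:features}, and $d/d_i\in[1/2,2/\gamma]$. The noise $E_i$ is Gaussian with covariance $(d/d_i)^2k\,\Id$. Its density $\kappa_i$ is bounded by a common $\kappa_*\asymp k^{-q}$. By the gradient bound in the proof of Lemma~\ref{lem:noise}, the function $\tilde\kappa_i=\kappa_i+\kappa_*/N$ has all the properties used in Step~5. By Lemma~\ref{lem:typical}, $\X_0$ can be taken to be a single ball of radius $K\sqrt{dL}$ in $\R^{2q}$. Step~6 then gives \eqref{eq:main} with $m=1$, and the corollary follows as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:aipw}}

In this section, constants may also depend on those in Assumption~\ref{as:ml} and in part (c). The conditions on $n$ imply $m=N^{o(1)}$. The proof is the same in the setting of Theorem~\ref{thm:fixed}.

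\paragraph{Part (a).}
Choose $\delta\in(0,1/6]$ with $\alpha_g,\alpha_h\ge3\delta$ and $\alpha_g+\alpha_h\ge1/2+4\delta$. Split the evaluation units at random into at most $KL^4$ blocks of deterministic sizes at most $n_0-n$. Fix one block. The training units followed by this block form a uniform sample, so Theorem~\ref{thm:main} provides a law $\nu$ for them. This law may differ between blocks. Define
\begin{align*}
F_1&=\Big\{\max_w\|\hat g_w-g_w^0\|_{L^2(\nu)}>N^{-\alpha_g+\delta}\ \text{ or }\ \|\hat h-h^0\|_{L^2(\nu)}>N^{-\alpha_h+\delta}\Big\},\\
F_2&=F_1^c\cap\Big\{\Big|\sum_{i\in\text{block}}\big(\varphi(S_i,\hat\eta)-\varphi(S_i,\eta^0)\big)\Big|>N^{1/2-\delta}\Big\}.
\end{align*}

If the rows are i.i.d.\ from $Q_\nu$, Markov's inequality bounds the probability of $F_1$ by $N^{-\delta+o(1)}$. This event involves only $\nu$ and the $n$ training rows, for which the right-hand side of \eqref{eq:main} is at most $KL^{-9}$. By Pinsker's inequality, $\Prob(F_1)\le KL^{-9/2}$ in the network model.

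Next, suppose again that the rows are i.i.d.\ from $Q_\nu$, and condition on training rows for which $F_1$ does not occur. The summands in $F_2$ are then independent and bounded. The propensity score and outcome regressions of $Q_\nu$ are exactly $\eta^0$, so the mean of a summand is
\[
\int(\hat h-h^0)\Big(\frac{\hat g_1-g_1^0}{\hat h}+\frac{\hat g_0-g_0^0}{1-\hat h}\Big)d\nu .
\]
Its absolute value is at most $KN^{-1/2-2\delta}$, and the variance of a summand is at most $KN^{-4\delta}$. By Bernstein's inequality, $F_2$ has probability at most $2\exp(-N^{2\delta}/K)$. For the training units and the block together, the right-hand side of \eqref{eq:main} is at most $N^{o(1)}$. Inequality \eqref{eq:entropy}, applied to the joint laws of $\nu$ and the rows, gives $\Prob(F_2)\le N^{-2\delta+o(1)}$ in the network model.

By a union bound over the blocks, with probability tending to one,
\[
\Big|\sum_{i\notin\mathcal T}\big(\varphi(S_i,\hat\eta)-\varphi(S_i,\eta^0)\big)\Big|\le KL^4N^{1/2-\delta}=o(\sqrt N).
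\]
Finally, given the data, the average of the bounded numbers $\varphi(S_i,\eta^0)$ over $i\notin\mathcal T$ is unbiased for their average over $[N]$. Its variance is $O(n/N^2)=o(1/N)$. This proves (a).

\paragraph{Part (b).}
By (a), $\sqrt N(\hat\theta-\bar\theta_N)=N^{-1/2}\sum_i\psi(S_i,\eta^0)+o_P(1)$. Given $(A,C,W)$, the summands are independent, centered and bounded, and their variances are at least $\gamma$. Let $\sigma_N^2$ be the average of these variances. The Berry--Esseen theorem gives $\sqrt N(\hat\theta-\bar\theta_N)/\sigma_N\stackrel{d}{\to}\mathcal N(0,1)$. Chebyshev's inequality gives $N^{-1}\sum_i\psi(S_i,\eta^0)^2=\sigma_N^2+o_P(1)$.

Now repeat the argument for $F_2$ with the bounded summands $|\psi(S_i,\hat\eta)^2-\psi(S_i,\eta^0)^2|$ and the threshold $N^{1-\delta}$. On $F_1^c$, their mean under $Q_\nu$ is at most $KN^{-2\delta}$, so the same probability bounds hold. As $n=o(N)$, we obtain $\hat\sigma^2=\sigma_N^2+o_P(1)$.

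\paragraph{Part (c).}
Condition on a network with degrees in $[\gamma d/2,2d]$, so that $\sum_iA_{ij}/d_i\le K$ for all $j$. As a function of all covariates and treatments, $N\bar\theta_N$ changes by at most $K$ if one $W_j$ or one $C_j$ is changed. The Efron--Stein inequality bounds its variance given $C$ by $KN$. Changing one $C_j$ changes the $N$ propensities by at most $K$ in total, and hence changes $\E[N\bar\theta_N\mid A,C]$ by at most $K$. A second application of the inequality bounds the variance of this conditional mean by $KN$. Thus $\bar\theta_N-\theta_N^0=O_P(N^{-1/2})$. By (a) and Chebyshev's inequality, also $\hat\theta-\bar\theta_N=O_P(N^{-1/2})$. \qed

\end{document}
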